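# A Short Proof that SEK-SMOD Outperforms Multiserver SRPT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosof and Hurtado-Lange proved that their SEK-SMOD policy has strictly lower mean response time than multiserver SRPT in the preemptive M/G/$k$ queue with known sizes. Their theorem covers every $k\ge2$, every job size distribution and every load below 1, with explicit policy parameters that depend on the system. We give a short, self-contained proof for the same policy and the same parameters. Counting the jobs above each size makes arrivals invisible to the comparison, and ranking jobs from the largest does the same for completions. Measuring only the jobs that wait removes the need to offset an early loss against a later gain. The comparison then takes one sample-path lemma and two elementary estimates.

## 1 Introduction

Choosing which jobs to serve is one of the cheapest ways to reduce delay in a queue. With one server and known job sizes, Shortest Remaining Processing Time (SRPT) minimizes mean response time [10]. With $k$ servers, the analogous policy SRPT-$k$ serves the $k$ jobs closest to completion. Under a mild tail condition it is asymptotically optimal in heavy traffic [5].

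Grosof and Hurtado-Lange [4] showed that SRPT-$k$ can nevertheless be beaten at every load below 1 when $k\ge2$. Their policy, SEK-SMOD, waits for a state with $k$ tiny jobs and one large job. It then serves the large job in place of a tiny one, which uses capacity that would otherwise soon be idle. If an early arrival spoils this plan, a recovery rule called SMOD limits the damage.

Their proof, the only earlier one we know, takes eleven lemmas and six appendices of details, in addition to a stability theorem. This paper contributes:

1. A single lemma containing everything needed about SMOD (Lemma 4.2, proved in Section 6).
2. A derivation of the main theorem of [4] from that lemma, with the policy and its parameters unchanged (Section 5).

We rely only on textbook facts: the strong Markov property of Poisson arrivals, Wald's identity, renewal theory and Little's law. Stability of SRPT-$k$ and finiteness of its mean response time are proved in Appendix A.

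### 1.1 Challenges in analyzing SEK-SMOD

SMOD pairs its jobs, in sorted order, with those of a simulated SRPT-$k$ system. An arrival can enter the two sorted lists at different positions, which changes the pairing, and a completion can shift the indices. In [4], each of four invariants is therefore followed through its own case analysis of arrivals, completions and service.

There is also an accounting difficulty. Measured by the number of jobs in the system, even an undisturbed deviation from SRPT-$k$ starts with a loss, because a tiny job finishes late. This loss has the same order as the hoped-for gain, so one must prove that it is always repaid.

### 1.2 Overcoming the challenges

Three changes of viewpoint remove these difficulties.

- **Count the jobs above each size.** Let $D(z)$ be the difference between the two systems in the number of jobs with remaining size above $z$. An arrival leaves $D$ unchanged. All the invariants turn out to be statements about $D$, so there are no arrival cases.
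- **Rank from the largest job.** A completion is then just a coordinate reaching zero, so there are no completion cases. While SMOD is recovering, service changes at most two coordinates of the difference between the systems. All the invariants can be read off from this one motion.
- **Count only waiting jobs.** Time in service does not depend on the policy. In the number of waiting jobs, a deviation costs nothing before the next arrival, so there is no initial loss to repay.

## 2 Prior work

Section 2.1 reviews the policies, and Section 2.2 gives the sources of the techniques we use.

### 2.1 Multiserver SRPT and SEK

SRPT-$k$ is not optimal against adversarial arrivals [9]. Its first stochastic analysis is in [5]. The SRPT-Except-$k+1$ (SEK) idea was proposed and evaluated empirically by Grosof and Wang [6].

The closest work is [4]. The theorem, the policy and its constants come from there, as does the strategy of weighing a rare early arrival against a well-timed batch of $k$ arrivals. The invariants of Section 6 also originate there. Our (I1) combines their work inequality and positive-part bound, (I2) is their zig-zag property, (I3) is their positive-less-than-negative property, and (I4) is a variant of their bound on the largest differing index. What is new is the way these invariants are verified and turned into the theorem. We assume no result of [4].

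### 2.2 Sample-path and relative analysis

Ranking jobs from the largest is familiar from Smith's proof of single-server SRPT optimality [11]. The function $D$, and its invariance under arrivals, underlie the speed-scaling potential function of Bansal, Chan and Pruhs [1], which Vaze and Nair extended to multiserver SRPT [12]. The estimate inside Lemma 5.2 is the tagged-job argument of [5], which we reprove. Analyzing a policy through its deviations from a baseline appears earlier in [3, 7].

## 3 Model and definitions

Jobs arrive in a Poisson process of rate $\lambda>0$. Their sizes are positive, i.i.d. copies of $S$, and known on arrival. There are $k\ge2$ servers of speed $1/k$, preemption is free, and $\rho=\lambda\mathbb E[S]<1$.

We take $k$ time units as our unit of time. Thus **each server has speed 1 and the arrival rate is $\Lambda=k\lambda$**. This divides all response times by $k$.

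System $A$ runs SEK-SMOD and system $B$ runs SRPT-$k$. Both start empty and see the same arrivals, and they hold $N^A$ and $N^B$ jobs. List their remaining sizes in decreasing order, followed by zeros:
$$a_1\ge a_2\ge\cdots,\qquad b_1\ge b_2\ge\cdots.$$
We call $i$ a *rank* and $g_i=a_i-b_i$ its *gap*. Ties between equal remaining sizes can be broken in any way without affecting these sequences.

### 3.1 Defining SEK-SMOD

We restate Definitions 3.2–3.5 of [4] in this notation.

**Definition 3.1 (SMOD).** If $N^A\le N^B$ or $N^A\le k$, serve the $k$ smallest jobs, or all jobs if there are fewer. Otherwise, serve $k$ of the jobs with ranks $N^B-k<i\le N^A$. Ranks with $g_i\ge0$ take priority over ranks with $g_i<0$, and within each class smaller jobs (later ranks) go first.

**Definition 3.2 (SEK-SMOD).** The parameters are $0\le\epsilon'<\epsilon\le x<y$. While $a=b$, follow SRPT-$k$ until a *divergence point*. This is a moment with exactly $k+1$ jobs, where the largest has remaining size in $[x,y]$ and the others have remaining sizes in $[\epsilon',\epsilon]$. Then:

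1. *Swap.* Serve every job except the second largest, until the next arrival or completion.
2. *Recover.* Follow SMOD until $a=b$ again.

In [4], SMOD formally takes over only at the first arrival after the divergence point. This gives the same policy: if the swap ends with a completion, then at most $k$ jobs are present until that arrival, and both descriptions serve them all.

**Definition 3.3 (Parameters).** Choose $x>0$ with $\mathbb P(S\in[x,2x])>0$. Let $y=2x$ and $\rho_{\le y}=\lambda\mathbb E[S\mathbf 1\{S\le y\}]$, and put
$$p=\frac{\big(\Lambda x\,\mathbb P(S\in[x,2x])/3\big)^k}{k!}\,e^{-\Lambda(y+2x)},\qquad m=k+2+\lambda\,\frac{(k+1)y+kx/6}{1-\rho_{\le y}},$$
$$\epsilon_0=\min\Big(\frac x6,\ \frac{p}{8\Lambda m}\Big).$$
Choose any $0\le\epsilon'<\epsilon\le\epsilon_0$.

The constants of [4] are $c_1=2\Lambda$, $c_2=km$, $c_3=p$ and $c_4=k/2$, so $c_3c_4/(2c_1c_2)=p/(8\Lambda m)$. Their parameterization is therefore the case $\epsilon=\epsilon_0$, $\epsilon'=\epsilon_0/2$.

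### 3.2 Defining performance measures

Under either policy the number of waiting jobs is $Q=(N-k)^+$, and each job's time in service equals its size. By Little's law, the stationary mean response time is
$$\mathbb E[T]=\mathbb E[S]+\mathbb E[Q]/\Lambda. \tag{1}$$

An *episode* runs from a divergence point until $a=b$ again. When studying one episode, we start the clock at its divergence point and use this notation:

- $\ell\in[x,y]$ and $\delta\in(0,\epsilon]$ are the largest and smallest remaining sizes at time 0.
- The job of size $\ell$ is *tagged*. In $B$ it loses all ties, has remaining size $L(t)$, and completes at time $C$.
- $U$ is the first arrival time after 0.
- $\sigma$ is the first positive time at which no gap is positive, and $\tau\ge\sigma$ is the end of the episode.

The *gain* and *harm* of the episode are
$$G=\int_0^\tau (Q^B-Q^A)^+\,dt,\qquad H=\int_0^\tau (Q^A-Q^B)^+\,dt.$$

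## 4 Main result

**Theorem 4.1** (Grosof and Hurtado-Lange [4, Theorem 4.1]). *Let $k\ge2$, and let the arrival rate and job size distribution be arbitrary subject to $\rho<1$. With parameters as in Definition 3.3,*
$$\mathbb E[T^{\text{SEK-SMOD}}]<\mathbb E[T^{\text{SRPT-}k}]<\infty.$$

The proof is in Section 5.1.

### 4.1 Proof outline

Everything we need about recovery is in one lemma, proved in Section 6.

**Lemma 4.2 (Recovery).** *In every episode, on every sample path:*

- **(a)** *$N^A\le N^B$ throughout $[\sigma,\tau)$.*
- **(b)** *$\sigma\le C$.*
- **(c)** *Before time $\sigma$, $N^A\le N^B+1$. Whenever equality holds, $A$ is serving a job of remaining size at most $\delta$.*

Given this, Lemma 5.1 shows that an episode has expected gain at least $p\delta$. Harm requires an arrival within time $2\epsilon$, and it then amounts to at most $\delta$ for each job seen before time $C$. Lemma 5.2 deduces that the expected harm is at most $p\delta/4$. Summing over the episodes of a renewal cycle proves the theorem.

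## 5 Stochastic proofs

In the next two lemmas, expectations are conditional on the history up to the divergence point. Later arrivals are independent of that history.

First consider an episode before its first arrival. Both systems hold $k+1$ jobs until time $\delta$, and at most $k$ afterwards. Hence
$$Q^A=Q^B\quad\text{on }[0,U). \tag{2}$$
Suppose $U>2\epsilon$. The waiting job in each system enters service at time $\delta$, so the $k$ small jobs have left both systems by time $2\epsilon$. For $2\epsilon\le t<\min(U,\ell)$, only the tagged job remains, with
$$a_1=\ell-t,\qquad b_1=\ell+\delta-t. \tag{3}$$
In particular, $\sigma\le2\epsilon$.

**Lemma 5.1 (Gain).** $\mathbb E[G]\ge p\delta$.

*Proof.* Consider the event that exactly $k$ jobs arrive in $(0,\ell+\delta]$, all during $(\ell-x/3,\ell)$ and all with sizes in $[x,2x]$. Its probability is
$$\frac{\big(\Lambda x\,\mathbb P(S\in[x,2x])/3\big)^k}{k!}\,e^{-\Lambda(\ell+\delta)}\ \ge\ p.$$

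On this event $U>2x/3>2\epsilon$. So (3) applies, and by Lemma 4.2(a) both systems serve smallest jobs first. At time $U$, the tagged job has remaining size at most $x/3+\delta<x$ in both systems. It therefore stays the smallest job, leaving $A$ at time $\ell$ and $B$ at time $\ell+\delta$. The two states differ until then.

No new job can finish before $\ell+2x/3$. Throughout $(\ell,\ell+\delta)$ we thus have $N^A=k$ and $N^B=k+1$, so $G\ge\delta$. ∎

**Lemma 5.2 (Harm).** $\mathbb E[H]\le 2\Lambda\epsilon m\delta\le p\delta/4$.

*Proof.* If $U>2\epsilon$, then $\sigma<U$, and (2) and Lemma 4.2(a) give $H=0$. The event $U\le2\epsilon$ has probability at most $2\Lambda\epsilon$. Condition on it, and on the history through time $U$. It suffices to show that $H$ then has mean at most $m\delta$.

By Lemma 4.2, the integrand of $H$ is at most 1. It is nonzero only before $C$, and only while $A$ serves a job of remaining size at most $\delta$. Each job receives at most $\delta$ of such service. Since $C\ge\ell>U$,
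$$H\le\delta\,\big(k+2+\#\{\text{arrivals in }(U,C]\}\big). \tag{4}$$

To bound $C$, look at system $B$. A job larger than the tagged job is served only when the tagged job is, so it stays larger. While the tagged job waits, all $k$ servers are therefore working on the $k$ initial small jobs or on arrivals of size at most $y$.

Let $X(t)$ be the total size of the arrivals of size at most $y$ in $(U,U+t]$. Fix $h>0$ and let $R=\min(C-U,h)$. The tagged job waits for at least $R-y$ time during $(U,U+R]$, so
$$k(R-y)\le k\epsilon+y+X(R),$$
where the $y$ on the right covers the job that arrived at $U$. As $R$ is a bounded stopping time, Wald's identity gives $\mathbb E[X(R)]=k\rho_{\le y}\mathbb E[R]$. Rearranging and letting $h\to\infty$,
$$\mathbb E[C-U]\le\frac{(k+1)y+k\epsilon}{k(1-\rho_{\le y})}.$$
By Wald's identity again, the right side of (4) has mean $\delta\,(k+2+\Lambda\mathbb E[C-U])$. This is at most $m\delta$, because $\epsilon\le x/6$. ∎

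### 5.1 Proof of Theorem 4.1

Whenever $B$ is empty, so is $A$. This is immediate outside episodes, and inside them it follows from Lemma 4.2(a,b). The coupled system therefore regenerates each time $B$ empties. By Lemma A.1, the resulting cycles have finite mean length $\mu$, and $\mathbb E[N^B]<\infty$.

Number the episodes of the first cycle $e=1,2,\dots$. There are finitely many, since each divergence point requires a new arrival after the previous one. Whether episode $e$ occurs, and its value $\delta_e$, are determined at its divergence point. With $\Theta=\mathbb E\sum_e\delta_e$, Lemmas 5.1 and 5.2 give
$$\mathbb E\sum_e G_e\ge p\,\Theta,\qquad \mathbb E\sum_e H_e\le \frac{p}{4}\,\Theta.$$
All these quantities are finite, because $\mathbb E\sum_eG_e\le\mu\,\mathbb E[N^B]$. Since $Q^A=Q^B$ outside episodes, the renewal-reward theorem yields
$$\mathbb E[Q^B]-\mathbb E[Q^A]\ \ge\ \frac{3p\,\Theta}{4\mu}.$$

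By (1), it remains to show $\Theta>0$, that is, that a cycle contains a divergence point with positive probability. Let $\eta=(\epsilon-\epsilon')/3$, and choose $u\ge x$ with $\mathbb P(S\in[u,u+\eta])>0$. With positive probability, both of the following happen:

- The first $k$ jobs of the cycle arrive during $(0,\eta)$, with sizes in $[u,u+\eta]$.
- The next job arrives during $(u-\epsilon'-\eta,\,u-\epsilon')$, with size in $[x,2x]$.

The first $k$ jobs are due to finish during $[u,u+2\eta]$. When the next job arrives, their remaining sizes therefore lie in $(\epsilon',\epsilon)$, so that arrival is a divergence point. ∎

## 6 Worst-case proof

We now prove Lemma 4.2. For $z\ge0$, define
$$D(z)=\#\{i:a_i>z\}-\#\{i:b_i>z\}.$$
A positive gap contributes $+1$ to $D$ on $[b_i,a_i)$, and a negative gap contributes $-1$ on $[a_i,b_i)$. Contributions of opposite sign never overlap. Indeed, suppose $g_i<0<g_{i'}$. If $i<i'$, then $a_{i'}\le a_i$, so the positive interval lies to the left of the negative one. If $i>i'$, then $b_i\le b_{i'}$, so it lies to the right.

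Consequently, the two statements in each row below are equivalent. For (I2), note that $D(z)\ge2$ exactly when $b_i\le z<a_{i+1}$ for some $i$.

| | In terms of ranks | In terms of $D$ |
|---|---|---|
| (I1) | $\sum_i g_i\le0$ and $\sum_i g_i^+\le\delta$ | $\int D\le0$ and $\int D^+\le\delta$ |
| (I2) | $a_{i+1}\le b_i$ for all $i$ | $D\le1$ |
| (I3) | $g_i<0<g_{i'}$ implies $i<i'$ | $D(z)<0<D(z')$ implies $z>z'$ |
| (I4) | $g_i<0$ implies $b_i\le L$ | $D(z)<0$ implies $z<L$ |

An arrival of size $s$ adds $\mathbf 1\{s>z\}$ to both counts, so it changes neither $D$ nor $L$. **Arrivals therefore preserve (I1)–(I4).** They also preserve the statement that no gap is positive, which reads $D\le0$. Only service remains to be examined.

*Proof of Lemma 4.2.* Suppose that no gap is positive. Then $N^A\le N^B$, so both systems serve smallest jobs first. Every rank served in $B$ is then either served or empty in $A$, so no gap can become positive. This proves (a).

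For (b) and (c), we show that (I1)–(I4) hold until time $\sigma$. During the swap, the gaps at time $t$ are $(-t,t,0,0,\dots)$ with $t\le\delta$, and $a_2\le\epsilon<b_1=L$. All four invariants hold, and $N^A=N^B$ until the swap ends.

**How the gaps move.** Suppose the invariants hold at some time during recovery, before $\sigma$. Then some gap is positive. If $N^A<N^B$, rank $N^B$ would have a negative gap followed only by zero gaps, contradicting (I3). Also, (I2) gives $N^A\le N^B+1$. Writing $n=N^A$, Definition 3.1 leaves three possibilities.

1. If $n=N^B$, both systems serve the same ranks, and no gap moves.
2. If $n=N^B+1\le k$, all jobs are served. The gap $g_n=a_n>0$ falls at rate 1, and no other gap moves.
3. If $n=N^B+1>k$, then $B$ serves ranks $n-k,\dots,n-1$. System $A$ serves ranks $n-k,\dots,n$ except for one rank $j<n$. This is the first of those ranks with a negative gap, or $n-k$ if there is none. The gap $g_n=a_n>0$ falls at rate 1, the gap $g_j$ rises at rate 1, and no other gap moves.

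Continue this motion until the next arrival, the next completion, or the next moment at which a negative gap reaches zero. Call this a *step*.

Both lists stay sorted during a step. The only possible exception is case 3 with $j>n-k$, where $A$ serves jobs ranked ahead of a waiting one. But then $g_j\le0\le g_{j-1}$ throughout the step, so
$$a_j\le b_j\le b_{j-1}\le a_{j-1}. \tag{5}$$
No gap becomes negative during a step. Hence there are only finitely many steps between arrivals, and it suffices to check that one step preserves the invariants.

**The invariants persist.**

- (I1): Any rise in $g_j$ is matched by an equal fall in the positive gap $g_n$, so neither sum increases.
- (I2): The inequality $a_{i+1}\le b_i$ is at risk only if $B$ serves rank $i$ while a job of rank $i+1$ waits in $A$. This forces case 3 with $i+1=j>n-k$, and then (5) gives the inequality.
- (I3): Only $g_j$ can become positive, and only when no rank from $j$ onward has a negative gap.
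- (I4): $L$ falls only while $B$ serves the tagged job. At such times $B$ also serves every job of remaining size at most $L$.

Thus (I1)–(I4) hold at all times before $\sigma$.

At any such time some gap is positive. By (I1) some gap $g_i$ is negative, and by (I4) we get $L\ge b_i>0$. So the tagged job has not completed in $B$, which proves (b).

We have already seen that $N^A\le N^B+1$. When equality holds, $A$ serves rank $n=N^A$, and $a_n=g_n\le\delta$ by (I1). This proves (c). ∎

## 7 Conclusion

We have reproved the theorem of Grosof and Hurtado-Lange for their policy and parameters. In terms of gaps, SMOD recovers by a single motion: it drains the last positive gap, either into spare capacity or into one earlier rank. The negative gaps created by the swap keep the positive ones from moving past the tagged job, so recovery is complete by the time that job finishes under SRPT-$k$.

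Like the original, our proof needs $\epsilon$ small and $y$ finite. It does not cover the Practical SEK policy simulated in [4].

## Appendix A: Stability of SRPT-$k$

The following facts concern SRPT-$k$ alone and need no moment of $S$ beyond the first. The truncation at $r$ is the one used in the Foster–Lyapunov argument of [4], which follows [8]. The function $V$ is a variant of the classical positional-weight formula for total completion time [2].

**Lemma A.1.** *If $\rho<1$, the time between successive moments at which $B$ empties has finite mean, and $\mathbb E[N^B]\le(k+1)\rho/(1-\rho)$.*

*Proof.* Start empty and write $N=N^B$. Choose $r$ with $\Lambda\mathbb E[(S-r)^+]\le(1-\rho)/2$.

Work arrives at mean rate $k\rho$, so the expected time in $[0,t]$ with $N\ge k$ is at most $\rho t$. The expected time during which some job of remaining size above $r$ is in service is at most $\Lambda t\,\mathbb E[(S-r)^+]\le(1-\rho)t/2$. At all other times, every job is in service with remaining size at most $r$, so the system is empty $r$ time units later with probability at least $e^{-\Lambda r}$.

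The expected empty time in $[0,t+r]$ is therefore at least $e^{-\Lambda r}(1-\rho)t/2$. Busy periods begin at rate $\Lambda$ during empty time, so their expected number grows linearly in $t$. By the elementary renewal theorem, cycles have finite mean.

Next, let $V=\sum_i(i+k)\,b_i$. Service reduces $V$ at rate at least $kN$, since it acts on $\min(N,k)$ ranks, each of weight greater than $\max(N,k)$. An arrival of size $s$ that takes rank $j$ increases $V$ by
$$(j+k)s+\sum_{i\ge j}b_i\le(N+k+1)s.$$
Hence
$$0\le\mathbb E[V(t)]\le k\int_0^t\Big(\rho\,\big(\mathbb E[N(u)]+k+1\big)-\mathbb E[N(u)]\Big)\,du,$$
where all terms are finite because $\mathbb E[N(u)]\le\Lambda u$. The average of $\mathbb E[N(u)]$ over $[0,t]$ is thus at most $(k+1)\rho/(1-\rho)$. Letting $t\to\infty$ and applying the renewal-reward theorem gives the stated bound. ∎
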